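# Bargaining behind a Veil of Ignorance That Either Side Can Lift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two factions must agree on a project of unknown type, drawn from a finite set. They alternate proposals, and before proposing, a faction can commission a free public study of any design. Suppose the benefit of the project is divisible and proposals can depend on the type. I show that with equal discount factors tending to one, payoffs in every subgame perfect equilibrium converge to the superadditive bargaining solution of Perles and Maschler, which in general differs from the Nash solution. If the project can only be approved or rejected, payoffs converge to an analogous solution, which for the payoffs of Ginzburg (2024) is Rawls's maximin. With any number of factions and one winner per type, stationary equilibria of a related protocol converge to a weighted maximin.

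## 1 Introduction

The parties to a collective decision often control what is known about its consequences. Suppose two provinces must agree on a reservoir, and nobody knows which of them will need the water more. Either province can hold up the agreement and order a study, with terms of reference written to strengthen its hand. Published findings cannot be withdrawn, and the other province can reply with a study of its own. What do they agree on?

Ginzburg (2024) shows that agreement between two such factions can depend on not knowing who wins. In his model, news arrives through an exogenous Poisson process. The factions choose only how long to wait, and the arrival rates determine which of them sets the date of approval. This paper asks what happens when the factions choose the information.

I study the alternating-offers game of Rubinstein (1982) with one addition. Before making a proposal, a faction can commission any public experiment about the project, at no cost. The project has finitely many possible types, and nobody has private information. There are three main results.

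First, suppose that the benefit can be divided, that its value to each faction depends on the type, and that proposals can depend on the type. Without studies, equally patient factions approach the Nash solution as discounting vanishes. With studies, every subgame perfect equilibrium approaches the solution of Perles and Maschler (1981) instead. The result covers every bargaining problem with a polygonal, strictly decreasing frontier. Unequal patience gives a weighted version of the solution.

Second, suppose that the project can only be approved or rejected, and that the factions are equally patient. Define the stake of a type as the geometric mean of the winner's gain and the loser's loss. In the limit, every equilibrium gives the payoffs of an efficient rule under which the two factions win equal expected stakes. With Ginzburg's payoffs, this rule maximises the expected payoff of the worse-off faction.

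Third, the maximin conclusion extends to any number of equally patient factions when each type has its own single winner and some belief makes everyone gain. Here I consider stationary equilibria of a protocol in which any faction can object and demand a study. The limit is a weighted maximin, with weights that do not depend on the prior.

The logic is as follows. A faction that would gain in expectation from resolving some uncertainty can have it resolved. Its payoff must therefore be concave in the belief. This is the superadditivity axiom of Perles and Maschler, here enforced by the players. Concavity alone leaves many outcomes open, and the cost of delay selects one of them.

### 1.1 Related literature

The starting point is Ginzburg (2024), which builds on Fernandez and Rodrik (1991). Strulovici (2010), Chan et al. (2018) and Zhou (2023) also study committees that decide when to stop learning from a given source.

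The first result belongs to the Nash programme. Binmore, Rubinstein and Wolinsky (1986) derive the Nash solution from alternating offers. Moulin (1984) and Anbarci (1993) give games for the Kalai–Smorodinsky and equal-area solutions. Perles and Maschler (1981) derive their solution from axioms, the key one being that both players prefer to agree before uncertainty is resolved. Myerson (1981) studies this timing requirement in social choice, and Ponsatí and Watson (1997) study related axioms for multiple issues. I know of no earlier derivation of the Perles–Maschler solution from alternating offers. My proof uses bounds on extreme equilibrium payoffs, an idea due to Shaked and Sutton (1984).

Studies are modelled as in Kamenica and Gentzkow (2011). Competing designers of public information appear in Gentzkow and Kamenica (2017) and Koessler et al. (2022), where the decision is taken by a third party. Lin et al. (2025) consider bargaining over a signalling scheme. Here a study needs nobody's consent, and its result survives a rejection.

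Finally, Harsanyi (1955) and Rawls (1971) disagree on whether impartial choice is utilitarian or maximin. Howe and Roemer (1981) and Binmore (2005) obtain egalitarian conclusions by letting individuals ask for the lottery over positions to be drawn again. In this paper the lottery is drawn once, and the parties can only ask for evidence about it. The weighted maximin that emerges is a proportional solution in the sense of Kalai (1977).

## 2 Model

Factions $A$ and $B$ consider a project whose type $\theta$ lies in a finite set $\Theta$. The common prior is $p$. Each type comes with two non-zero numbers, $v_{A\theta}$ and $v_{B\theta}$. I consider two problems.

**Division.** All $v_{i\theta}$ are positive. A *rule* $x$ specifies, for each type, shares $x_{A\theta},x_{B\theta}\ge0$ that sum to at most one. Faction $i$ receives $x_{i\theta}v_{i\theta}$. Any rule can be proposed. One may think of the type as becoming verifiable when the project is carried out.

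**Approval.** Faction $i$ receives $v_{i\theta}$ if the project is approved, and zero otherwise. A *rule* specifies a probability of approval $x_\theta$ for each type. Either all rules can be proposed, or only outright approval can be. The results hold in both cases.

In each period one faction has the floor, and the floor alternates. The faction with the floor publicly chooses a study, that is, an experiment about $\theta$ with finitely many results. Both factions see the result. The faction with the floor may then make a proposal. If the other faction accepts, the game ends. Perpetual disagreement gives zero.

Faction $i$ has discount factor $\delta_i\in(0,1)$, and I write $r_i=(1-\delta_i)/\delta_i$. In the approval problem I assume $\delta_A=\delta_B$ and drop the subscripts. An *equilibrium* is a subgame perfect equilibrium. Strategies may be mixed and may depend on the whole history. Either faction may move first.

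It is convenient not to normalise beliefs. A belief is a vector $q\in\mathbb R_+^\Theta$, and payoffs at $q$ are scaled by $|q|=\sum_\theta q_\theta$. A study is then a decomposition $q=q^1+\dots+q^m$, where result $k$ has probability $|q^k|/|q|$.

Let $u_i(x,q)$ be the expected payoff from rule $x$, and let $F(q)$ be the set of payoff pairs generated by all rules. Any play of the game from belief $q$ gives discounted expected payoffs in $F(q)$. A homogeneous function $f$ of the belief is *superadditive* if $f(q+q')\ge f(q)+f(q')$, which is the same as being concave.

## 3 Results

### 3.1 Equilibrium

**Lemma 1.** *In both problems an equilibrium exists.*

Let $M_i(q)$ be the supremum of faction $i$'s equilibrium payoffs when it has the floor at belief $q$. Faction $B$ must accept any proposal that gives it more than $\delta_BM_B(q)$. Call such a proposal *compelling* at $q$, and define
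$$\sigma_A(q)=\sup\Big\{\sum_k u_A(x^k,q^k):\ \sum_kq^k\le q,\ x^k\text{ is compelling at }q^k\Big\}.$$
The supremum is over finite families, including the empty one. Define $\sigma_B$ symmetrically. Both functions are non-negative, homogeneous and superadditive.

**Lemma 2.** *(a) In every equilibrium, faction $i$ obtains at least $\sigma_i(q)$ when it has the floor at $q$.*

*(b) Fix $\Theta'\subseteq\Theta$ and consider beliefs supported on $\Theta'$. Let $\varphi(q)$ be a Pareto efficient point of $F(q)$, with $\varphi_B$ homogeneous and superadditive. If $\delta_A\sigma_A\ge\varphi_A$ at all such beliefs, then $M_B\le\varphi_B$ at all such beliefs.*

Thus a guarantee for $A$ limits what $B$ can expect. This makes more proposals compelling, which can improve $A$'s guarantee. The proofs of the first two propositions find where this process stops.

### 3.2 Dividing the benefit

Define the *stake* and the *exchange rate* of a type by
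$$s_\theta=\sqrt{|v_{A\theta}v_{B\theta}|},\qquad e_\theta=\sqrt{|v_{A\theta}/v_{B\theta}|}.$$
At belief $q$, type $\theta$ carries $q_\theta s_\theta$ units of stake. Each unit is worth $e_\theta$ to $A$ and $1/e_\theta$ to $B$.

For $\alpha\in[0,1]$, the *$\alpha$-rule* gives the benefit to $A$ in the types with the highest exchange rates, until $A$ holds a fraction $\alpha$ of the total stake. The marginal type is split, and $B$ receives the rest. Let $\varphi^\alpha(q)$ be the resulting payoffs.

This rule is Pareto efficient. It is also the best rule for *each* faction among those that divide the total stake in proportions $\alpha$ and $1-\alpha$. Such divisions at $q$ and at $q'$ add up to such a division at $q+q'$. Hence both coordinates of $\varphi^\alpha$ are superadditive.

The Perles–Maschler solution is the point that cuts the Pareto frontier into two arcs with equal values of $\int\sqrt{-du_A\,du_B}$. In $F(q)$, type $\theta$ contributes a segment on which this integral is $q_\theta s_\theta$. So the Perles–Maschler solution of $F(q)$ is $\varphi^{1/2}(q)$. Every polygonal problem whose frontier decreases strictly from one axis to the other equals some $F(p)$: take one type for each edge.

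**Proposition 1.** *Consider the division problem, and let $\alpha^*=r_B/(r_A+r_B)$. In every equilibrium, the payoff of each faction $i$ is within $K\max\{r_A,r_B\}$ of $\varphi_i^{\alpha^*}(p)$. The constant $K$ depends only on the largest and smallest $v_{i\theta}$. In particular, as $\delta_A=\delta_B\to1$, all equilibrium payoffs converge to the Perles–Maschler solution of $F(p)$.*

For example, let $(v_A,v_B)$ be $(4,1)$ with probability $3/4$ and $(1,4)$ with probability $1/4$. The Nash solution gives each faction the benefit in the type it values more, with payoffs $(3,1)$.

Faction $B$ can do better. It orders a study that reveals the first type with probability $1/2$, and otherwise leaves the two types equally likely. After a revelation, the benefit is split equally. Otherwise the problem is symmetric, and each faction receives $2$. Expected payoffs are $(2,5/4)$, which is the Perles–Maschler solution.

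To see where the square root comes from, take a belief on two types and an agreement that gives $\theta$ to $A$ and $\theta'$ to $B$. Faction $A$'s cost of delay is proportional to $q_\theta v_{A\theta}$. It can threaten a test that occasionally exposes $\theta'$, in which event it would claim a share of that type. The value of this threat is proportional to $q_{\theta'}v_{A\theta'}$. Faction $B$ has the mirror-image threat. With equal patience, the two have the same ratio of cost to threat when
$$\frac{q_\theta v_{A\theta}}{q_{\theta'}v_{A\theta'}}=\frac{q_{\theta'}v_{B\theta'}}{q_\theta v_{B\theta}},$$
that is, when $q_\theta s_\theta=q_{\theta'}s_{\theta'}$.

The studies need never take place.

**Corollary 1.** *Suppose that no study is allowed in the first period of the division problem. Then Proposition 1 still holds, and there is an equilibrium in which the first proposal is accepted.*

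### 3.3 Approving or rejecting the project

Call a type *contested* if one faction gains and the other loses. Let $\Theta_i$ be the set of contested types in which $i$ gains.

The *balanced rule* approves the types in which both gain and rejects those in which both lose. For contested types it uses a cutoff $e^*$:

- Types in $\Theta_A$ are approved if $e_\theta>e^*$ and rejected if $e_\theta<e^*$.
- Types in $\Theta_B$ are approved if $e_\theta<e^*$ and rejected if $e_\theta>e^*$.

The cutoff, and the probabilities of approval at the cutoff, are chosen so that
$$\sum_{\theta\in\Theta_A}q_\theta s_\theta x_\theta=\sum_{\theta\in\Theta_B}q_\theta s_\theta x_\theta. \tag{1}$$
As the cutoff moves from the lowest exchange rate to the highest, the left side falls to zero and the right side rises from zero. So such a choice exists. The Appendix shows that the payoffs $\psi(q)$ do not depend on which choice is made.

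**Proposition 2.** *Consider the approval problem with a common discount factor. In every equilibrium, the payoff of each faction $i$ is within $Kr$ of $\psi_i(p)$. The constant $K$ depends only on the largest and smallest $|v_{i\theta}|$.*

The balanced rule maximises $u_A/e^*+e^*u_B$, so the limit is Pareto efficient. It need not maximise total surplus. In Ginzburg's environment there are two types, $a$ and $b$. The winner receives $1-c$ and the loser $-c$. The two stakes are equal, and we obtain the following.

**Corollary 2.** *With these payoffs and $0<c<1/2$, each faction's equilibrium payoff converges to $(1-2c)\min\{p_a,p_b\}$ as $\delta\to1$. This is the largest value of $\min\{u_A,u_B\}$ on $F(p)$.*

A utilitarian would approve this project at every belief. The factions instead give up surplus until their expected payoffs are equal, although both are risk neutral. They also rank priors in the same way. Ginzburg finds that one faction may prefer a project that is less likely to benefit it. Here this is true of whichever faction is the favourite.

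### 3.4 Many factions

Now let there be $n\ge2$ factions and $n$ types, with a common discount factor. Faction $i$ is the only winner in type $i$, so $v_{ii}>0>v_{i\theta}$ for $\theta\ne i$. Write $u_i(q)=\sum_\theta v_{i\theta}q_\theta$, and assume that all $u_i$ are strictly positive at some belief.

In each period, the faction with the floor commissions a study. All factions are then asked, in a fixed order, whether they object. If none does, the project is approved. Otherwise the first to object has the floor in the next period.

A *stationary equilibrium* is a subgame perfect equilibrium in pure strategies in which each faction's choice of study, and its decision to object, depend only on the current belief. An indifferent faction does not object.

**Proposition 3.** *In this game a stationary equilibrium exists, and all stationary equilibria approve the project at the same set of beliefs. As $\delta\to1$, this set shrinks to the unique probability vector $p^*$ that maximises*
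$$\prod_{i=1}^n\frac{u_i(q)}{q_i}\quad\text{subject to }u_i(q)>0\text{ for all }i.$$
*The probability of approval converges to $\tau=\min_\theta p_\theta/p^*_\theta$, and the payoff of faction $i$ converges to $\tau u_i(p^*)$. These payoffs maximise $\min_i u_i/u_i(p^*)$ over the payoffs of all type-contingent approval rules.*

Suppose that the winner receives a benefit of $1$ and every faction pays $c\in(0,1/n)$. By symmetry, $p^*$ is uniform. In the limit, the project is approved only when every faction is equally likely to win, as in Rawls's original position. The probability of approval is $n\min_\theta p_\theta$, however small the cost.

## 4 Discussion and Conclusions

When either side can lift the veil of ignorance, the timing axiom of Perles and Maschler becomes a constraint on equilibrium. For a divisible benefit, patient factions reach their solution. For the approval decision with Ginzburg's payoffs, they reach maximin.

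The results have limits. Studies are free and unrestricted, and each type offers a linear trade-off between the factions. Propositions 1 and 2 bound all equilibria, but do not assert uniqueness at a fixed discount factor. Proposition 3 relies on stationarity and on each type having one winner. Perles (1982) shows that the two-person axioms have no solution with three players, which suggests that general payoffs with many factions will behave differently. I leave that case open.

## Appendix

**Proof of Lemma 1.** Normalise beliefs. Consider the concave functions from the simplex to $[0,\max|v_{i\theta}|]$. They form a complete lattice, since they are closed under pointwise infima and have a greatest element. Each is lower semicontinuous (Rockafellar 1970, Theorem 10.2).

Given such a function $\Phi_B$, call a proposal *acceptable* at $q$ if $u_B(x,q)\ge\delta_B\Phi_B(q)$. Let $G_A(q)$ be the larger of zero and $A$'s best payoff from an acceptable proposal, or zero if there is none. Then $G_A$ is upper semicontinuous. Its concave envelope $T_A\Phi_B$ is therefore attained by a finite study, which can be selected measurably.

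Define $G_B$ and $T_B$ symmetrically. Both maps reverse the order. Tarski's fixed point theorem, applied to $T_AT_B$, gives $\Phi_A=T_A\Phi_B$ and $\Phi_B=T_B\Phi_A$.

Let each faction accept exactly the acceptable proposals. With the floor, faction $i$ chooses a study attaining $\Phi_i$. Every result $q$ of that study satisfies $G_i(q)=\Phi_i(q)$. After any result with this property, $i$ makes its best acceptable proposal if $\Phi_i(q)>0$, and waits otherwise.

These rules determine play from the start of any period. Let $R_i(q)$ be $i$'s payoff when the other faction has the floor. After any other result, let $i$ take the better of waiting, which gives $\delta_iR_i(q)$, and its best acceptable proposal, if it has one.

At any agreement on the path, at belief $q$, the proposer $j$ receives $\Phi_j(q)$. The responder $i$ receives at least $\delta_i\Phi_i(q)\ge0$. It receives at most $G_i(q)\le\Phi_i(q)$, because the same proposal is acceptable to $j$. Since $\Phi_i$ is concave and non-negative and beliefs are a martingale, $0\le R_i\le\Phi_i$.

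It follows that the floor is worth exactly $\Phi_i$, so the acceptance rule is optimal. After any result $q$, the proposer acts optimally and obtains at most $\Phi_i(q)$. By concavity, no other study is better. The one-shot deviation principle completes the proof. ∎

**Proof of Lemma 2.** (a) The faction can choose the study with results $q^k$ and $q-\sum_kq^k$, and propose $x^k$ after $q^k$. After the remaining result it can refuse to agree forever, obtaining zero.

(b) Suppose $B$ has the floor and its study has result $q^k$. By waiting for the floor, $A$ obtains at least $\delta_A\sigma_A(q^k)\ge\varphi_A(q^k)$. Continuation payoffs lie in $F(q^k)$, so efficiency implies that $B$ obtains at most $\varphi_B(q^k)$. In total, $B$ obtains at most $\sum_k\varphi_B(q^k)\le\varphi_B(q)$. ∎

**Preliminaries for Propositions 1 and 2.** Let $\underline e$ and $\bar e$ be the lowest and highest exchange rates. Put $E=\bar e/\underline e$ and $H=\max\{\bar e^2,\underline e^{-2}\}$. The letter $C$ denotes constants that depend only on the largest and smallest $|v_{i\theta}|$.

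In the approval problem I need a family of rules. For $\gamma\in[0,1/2]$, give each contested type the *weight* $|v_{A\theta}|^{1-\gamma}|v_{B\theta}|^\gamma$. Call a rule *$\gamma$-balanced* if (1) holds with this weight in place of $s_\theta$. Let $\psi^\gamma(q)$ be the payoffs of a $\gamma$-balanced cutoff rule. Thus $\psi^{1/2}=\psi$.

Take any $\gamma$-balanced rule. Let $y_\theta$ be the weight it approves in type $\theta$, and put $\epsilon_\theta=1$ on $\Theta_A$ and $\epsilon_\theta=-1$ on $\Theta_B$. Since $\sum\epsilon_\theta y_\theta=0$, the payoffs from contested types are
$$u_A=\sum\epsilon_\theta y_\theta\big(e_\theta^{2\gamma}-(e^*)^{2\gamma}\big),\qquad u_B=\sum\epsilon_\theta y_\theta\big((e^*)^{2\gamma-2}-e_\theta^{2\gamma-2}\big). \tag{2}$$
The cutoff rule maximises both sums term by term. Hence $\psi^\gamma_i$ is faction $i$'s best payoff among $\gamma$-balanced rules. It is therefore well defined and superadditive. The cutoff rule is also efficient, since it maximises $u_A/e^*+e^*u_B$.

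A $\gamma$-balanced rule can be made $\gamma'$-balanced by reducing its approval probabilities on one side by a fraction of at most $C|\gamma-\gamma'|$. So
$$|\psi_i^\gamma(q)-\psi_i^{\gamma'}(q)|\le C|\gamma-\gamma'|\,|q|.$$
The same bound for $\varphi^\alpha$ as a function of $\alpha$ is immediate from its definition.

**Lemma 3.** *Let $\varphi$ be $\varphi^\alpha$ in the division problem, or $\psi$ in the approval problem. Suppose $\delta_i\sigma_i(q)\ge\varphi_i(q)-\varepsilon|q|$ for both $i$ and all $q$. Then every equilibrium payoff is within $C\varepsilon$ of $\varphi_i(p)$.*

*Proof.* In both problems, $\varphi(q)$ maximises $u_A/e^*+e^*u_B$ on $F(q)$, where $e^*\in[\underline e,\bar e]$ is the marginal exchange rate. So for $u\in F(q)$, $\eta\ge0$ and $j\ne i$,
$$u_i\ge\varphi_i(q)-\eta\quad\Longrightarrow\quad u_j\le\varphi_j(q)+H\eta. \tag{3}$$

For a study $p=\sum_kq^k$, let $L_i=\varphi_i(p)-\sum_k\varphi_i(q^k)$. Apply the rule that defines $\varphi$ after each result. This yields a rule at $p$ that satisfies the same balance condition.

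Let $y_\theta$ be the stake that this combined rule gives to $A$ (division) or approves in a contested type (approval). Let $y^*_\theta$ be the same quantity for the rule defining $\varphi(p)$, whose marginal exchange rate is $e^*$. Subtracting a multiple of the balance condition, as in (2), gives
$$L_A=\sum_\theta|y_\theta-y^*_\theta|\,|e_\theta-e^*|,\qquad L_B=\sum_\theta|y_\theta-y^*_\theta|\,\Big|\frac1{e_\theta}-\frac1{e^*}\Big|.$$
Hence $L_A\le HL_B$ and $L_B\le HL_A$.

Suppose that $B$ moves first; the other case is symmetric. By Lemma 2(a), $B$ obtains at least $\varphi_B(p)-\varepsilon$. After result $q^k$, faction $A$ obtains at least $\varphi_A(q^k)-\varepsilon|q^k|$. By (3), $B$ then obtains at most $\varphi_B(q^k)+H\varepsilon|q^k|$.

So the expected value of $L_B$ under $B$'s equilibrium choice of study is at most $(1+H)\varepsilon$. Consequently $A$ obtains at least $\varphi_A(p)-(1+H+H^2)\varepsilon$. Applying (3) at $p$ gives the upper bounds. ∎

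**Proof of Proposition 1.** Put $\bar\alpha=\max\{0,\alpha^*(1-r_AE)\}$. I show that
$$\delta_A\sigma_A\ge\varphi_A^{\bar\alpha}\quad\text{at all beliefs}. \tag{4}$$
Since $\alpha^*-\bar\alpha\le r_AE$, this gives $\delta_A\sigma_A(q)\ge\varphi_A^{\alpha^*}(q)-Cr_A|q|$. The symmetric bound for $B$ and Lemma 3 then imply the result. If $\bar\alpha=0$, (4) is trivial, so assume $\bar\alpha>0$.

*Step 1: the best guarantee.* Offering $B$ the share $(1+\delta_B)/2$ in every type is compelling, so
$$\sigma_A(q)\ge\tfrac12(1-\delta_B)\sum_\theta q_\theta v_{A\theta}.$$
Also $\varphi^\alpha_A(q)\le\alpha E\sum_\theta q_\theta v_{A\theta}$. Hence $\delta_A\sigma_A\ge\varphi^\alpha_A$ at all beliefs when $\alpha>0$ is small.

By continuity there is a largest $\alpha\in(0,\bar\alpha]$ with this property. Suppose, for a contradiction, that $\alpha<\bar\alpha$. By Lemma 2(b), $M_B\le\varphi_B^\alpha$. Put $z=\alpha/(1-\alpha)$.

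*Step 2: pairs of types.* Take types $\theta,\theta'$, possibly equal, with exchange rates $e\ge e'$. Let $\langle\zeta,1\rangle$ be the belief consisting of $\zeta$ units of stake of $\theta$ and one unit of $\theta'$. For $\zeta\ge z$,
$$\varphi_B^\alpha\langle\zeta,1\rangle=\frac1{e'}+\frac{(1-\alpha)(\zeta-z)}{e}.$$
The proposal that gives the $\zeta$ units to $A$ and the remaining unit to $B$ pays $B$ the amount $1/e'$. It is therefore compelling whenever
$$z\le\zeta<\hat z:=z+\frac{r_B}{1-\alpha}\,\frac e{e'}.$$
At a belief concentrated on $\theta'$, giving $A$ the share $\alpha$ is compelling.

Now let $z<z'<\zeta<\hat z$. Split $\langle z',1\rangle$ into $(z'/\zeta)\langle\zeta,1\rangle$ and a remainder of $1-z'/\zeta$ units of $\theta'$. Using the two compelling proposals,
$$\sigma_A\langle z',1\rangle\ge z'e+\alpha e'\Big(1-\frac{z'}\zeta\Big).$$
As $z'\to z$ and $\zeta\to\hat z$, the right side tends to $ze(1+r_B/\hat z)$.

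The inequality $\alpha<\alpha^*(1-r_AE)$ rearranges to $z+r_BE/(1-\alpha)<r_B/r_A$. Hence $\hat z<r_B/r_A$, and the limit strictly exceeds $ze(1+r_A)=ze/\delta_A$. There are finitely many pairs. So for all $z'>z$ close enough to $z$, and for every pair,
$$\delta_A\sigma_A\langle z',1\rangle\ge z'e. \tag{5}$$

*Step 3: general beliefs.* Choose such a $z'$ with $\alpha':=z'/(1+z')\le\bar\alpha$. At any $q\neq0$, let $y$ and $y'$ be the stakes that the $\alpha'$-rule gives to $A$ and to $B$. Let $Y=\sum_\theta y_\theta$, so that $\sum_\theta y'_\theta=Y/z'$. Then
$$q=\sum_{\theta,\theta'}\frac{y_\theta y'_{\theta'}}{Y}\,\langle z',1\rangle_{\theta\theta'}.$$
Every pair with a positive coefficient has $e_\theta\ge e_{\theta'}$. By superadditivity and (5),
$$\delta_A\sigma_A(q)\ge\sum_\theta y_\theta e_\theta=\varphi_A^{\alpha'}(q).$$
This contradicts the maximality of $\alpha$ and proves (4). ∎

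**Proof of Corollary 1.** Suppose $A$ proposes first. By rejecting, $B$ obtains at least $\delta_B\sigma_B(p)$. By (4) and Lemma 2(b), the $\bar\alpha$-rule is compelling, so $A$ obtains at least $\varphi_A^{\bar\alpha}(p)$. These two lower bounds and (3) give the payoff estimate.

Now let play after a rejection follow the equilibrium of Lemma 1. The discounted payoffs from rejection lie in $F(p)$, so some acceptable proposal delivers them. Hence it is optimal for $A$ to make its best acceptable proposal. ∎

**Proof of Proposition 2.** Put $\bar\gamma=\max\{0,(1-rE^2)/2\}$. In Steps 1 to 3, consider only beliefs supported on contested types. I show that $\delta\sigma_A\ge\psi_A^{\bar\gamma}$ at these beliefs.

*Step 1: the best guarantee.* By (2), $\psi_A^0=0$. So by continuity there is a largest $\gamma\in[0,\bar\gamma]$ such that $\delta\sigma_A\ge\psi^\gamma_A$ at all these beliefs. Suppose $\gamma<\bar\gamma$. By Lemma 2(b), $M_B\le\psi_B^\gamma$ at these beliefs.

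*Step 2: pairs of types.* Take $a\in\Theta_A$ and $b\in\Theta_B$ with $k:=(e_a/e_b)^2>1$. Let $\langle\zeta,1\rangle$ be the belief on $\{a,b\}$ at which approval gives $A$ an expected gain of $\zeta$ from $a$ and an expected loss of $1$ from $b$.

Outright approval then pays $\zeta-1$ to $A$ and $(k-\zeta)/e_a^2$ to $B$. It is $\gamma$-balanced when $\zeta$ equals $z:=k^\gamma$. For $\zeta\ge z$ we have $\psi_B^\gamma\langle\zeta,1\rangle=(k-z)/e_a^2$. So outright approval is compelling whenever
$$z\le\zeta<\hat z:=z+(1-\delta)(k-z).$$

For $z<z'<\zeta<\hat z$, we have $(z'/\zeta)\langle\zeta,1\rangle\le\langle z',1\rangle$. Hence $\sigma_A\langle z',1\rangle\ge z'(1-1/\zeta)$. I claim that
$$\delta z(1-1/\hat z)>z-1. \tag{6}$$
Multiplying by $\hat z$ turns (6) into $\hat z-z>(1-\delta)z(\hat z-1)$. By the definition of $\hat z$, this says $z\hat z<k$, or equivalently $r(k^\gamma-1)<1-k^{2\gamma-1}$.

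The last inequality holds. Indeed, convexity of $\eta\mapsto k^{-\eta}$, together with $1-2\gamma\ge rE^2\ge rk$, gives
$$1-k^{2\gamma-1}\ge(1-2\gamma)(1-1/k)\ge r(k-1)>r(k^\gamma-1).$$
By (6) and continuity, there is $\gamma'\in(\gamma,\bar\gamma]$ such that, for every such pair,
$$\delta\sigma_A\langle k^{\gamma'},1\rangle\ge k^{\gamma'}-1.$$
For pairs with $k=1$ the same inequality is trivial.

*Step 3: general contested beliefs.* Let $y$ be the weights approved by the $\gamma'$-balanced cutoff rule at $q$, and let $Y$ be their total on either side. If $Y=0$, then $\psi_A^{\gamma'}(q)=0$ and there is nothing to prove.

Otherwise, for each $(a,b)\in\Theta_A\times\Theta_B$, form the belief that has weight $y_ay_b/Y$ on each of $a$ and $b$. When it is non-zero, it has $e_a\ge e_b$ and is a multiple of $\langle k^{\gamma'},1\rangle$. These beliefs sum to at most $q$, and approving all of them pays $A$ exactly $\psi_A^{\gamma'}(q)$. Superadditivity gives $\delta\sigma_A\ge\psi_A^{\gamma'}$, a contradiction.

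*Step 4: uncontested types.* At a belief concentrated on a type in which both gain, outright approval is compelling. Types in which both lose can be left out of the family that defines $\sigma_A$. Since $1/2-\bar\gamma\le rE^2/2$, superadditivity gives $\delta\sigma_A(q)\ge\psi_A(q)-Cr|q|$ at every belief. The same holds for $B$ by symmetry, and Lemma 3 applies. Only outright approval was used as a proposal, so the proof covers both versions of the problem. ∎

**Proof of Corollary 2.** The two stakes are equal, and $e_a>e_b$. So the balanced rule approves probability mass $\min\{p_a,p_b\}$ of each type, which gives the stated payoffs.

Suppose a rule approves masses $y_a$ and $y_b$ and gives both factions at least $v$. Add the two payoff inequalities with weights $1-c$ and $c$, in either order. This gives $(1-2c)y_\theta\ge v$ for both types, so $v\le(1-2c)\min\{p_a,p_b\}$. ∎

**Proof of Proposition 3.** I use a standard fact about M-matrices (Berman and Plemmons 1994, Chapter 6). Suppose a matrix has strictly negative off-diagonal entries and maps some strictly positive vector to a non-zero, non-negative vector. Then its inverse is strictly positive, and its principal submatrices have non-negative inverses. Call such a matrix *regular*.

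The matrix $U=(v_{i\theta})$ is regular, so $G=U^{-1}$ is strictly positive. For a diagonal matrix $D$ with positive diagonal, $U-D$ is regular exactly when $GD$ has spectral radius below one.

Given a strictly positive vector $w^i$ with $w^i_i=1$, write $t_i(q)=\min_\theta q_\theta/w^i_\theta$ and $\alpha_i=u_i(w^i)$. Because $v_{i\theta}<0$ for $\theta\ne i$, if $\alpha_i\ge0$ then
$$y_iw^i\le y\le q\quad\Longrightarrow\quad u_i(y)\le\alpha_iy_i\le\alpha_it_i(q). \tag{7}$$
If $\alpha_i>0$, equality throughout requires $y=t_i(q)w^i$.

*Step 1: necessary conditions.* Fix a stationary equilibrium, and let $\Phi_i(q)$ be the value of the floor to $i$. By backward induction within a round, the project is approved exactly on the cone
$$S=\{q:u_i(q)\ge\delta\Phi_i(q)\text{ for all }i\}.$$
Moreover,
$$\Phi_i(q)=\sup\{u_i(y):y\le q,\ y\text{ is a finite sum of elements of }S\}.$$
Indeed, $i$ can split off any such elements, and can obtain zero from the remainder by always objecting. Conversely, the discounted approvals along any play are a countable sum of elements of $S$ that is bounded by $q$.

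So $\Phi_i$ is non-negative, non-decreasing and concave, and hence continuous at strictly positive beliefs. It follows that $S$ is a closed subset of $\{q:Uq\ge0\}$, whose non-zero elements are strictly positive. Also $S\ne\{0\}$, since otherwise $\Phi=0$ and $S=\{q:Uq\ge0\}$.

The function $u_i-\delta\Phi_i$ is decreasing in every coordinate other than $i$. Hence $S$ is closed under coordinatewise minima, and the compact set $\{q\in S:q_i=1\}$ has a least element $w^i$. Every sum $y$ of elements of $S$ then satisfies $y\ge y_iw^i$. So (7) gives $\Phi_i=\alpha_it_i$, and $t_i(q)=q_i$ on $S$.

At $w^i$, each faction $j\ne i$ is indifferent. Otherwise coordinate $j$ could be lowered slightly without leaving $S$. With $N=U-\delta\operatorname{diag}(\alpha)$, and $\mathbf 1_i$ the $i$th unit vector, this means
$$Nw^i=(1-\delta)\alpha_i\mathbf 1_i. \tag{8}$$
Some $\alpha_i$ is positive, since $U$ is invertible. So $N$ is regular, all $\alpha_i$ are positive, and
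$$(1-\delta)\alpha_i(N^{-1})_{ii}=1\quad\text{for all }i. \tag{9}$$

*Step 2: equation (9) has exactly one positive solution with $N$ regular.* For $\xi\in\mathbb R^n$, put $D=\operatorname{diag}(\exp\xi)$ and
$$\Lambda(\xi)=\sum_{m\ge1}\frac1m\operatorname{tr}\big((GD)^m\big).$$
The series is finite exactly on the open set where $U-D$ is regular. There it equals $-\log\det(I-GD)$, and $\partial\Lambda/\partial\xi_i=D_{ii}\big((U-D)^{-1}\big)_{ii}$.

The function $\Lambda$ is a positive combination of exponentials of linear forms, including each $G_{ii}\exp\xi_i$. So $\Lambda(\xi)-r^{-1}\sum_i\xi_i$ is strictly convex, lower semicontinuous and coercive. It has a unique critical point, which is its minimiser. With $D=\delta\operatorname{diag}(\alpha)$, the first-order condition is (9).

Thus $\alpha$, the vectors $w^i$, the values $\Phi_i$ and the set $S$ are the same in all stationary equilibria.

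*Step 3: existence.* Take $\alpha$ from Step 2 and define $w^i$ by (8). By (9), $w^i_i=1$ and $u_i(w^i)=\alpha_i$. Let $\mathcal C=\{q:Nq\ge0\}$, which is the cone generated by the $w^i$.

For $q\in\mathcal C$, the vector $d=q-q_iw^i$ has $d_i=0$ and $(Nd)_j\ge0$ for $j\ne i$. So $d\ge0$, by the fact about principal submatrices. Hence $t_i(q)=q_i$ on $\mathcal C$, and
$$\mathcal C\subseteq S':=\{q:u_i(q)\ge\delta\alpha_it_i(q)\text{ for all }i\}.$$

Conversely, take $q\in S'$ and any $i$. Put $y=t_i(q)w^i\le q$, and choose $\theta$ with $y_\theta=q_\theta$. If $\theta\ne i$, then
$$u_\theta(q)\ge\delta\alpha_\theta t_\theta(q)\ge\delta\alpha_\theta t_\theta(y)=\delta\alpha_\theta y_\theta=u_\theta(y).$$
Since $q\ge y$ with equality in coordinate $\theta$, this forces $q=y$. In either case $t_i(q)=q_i$. Therefore $S'=\mathcal C$.

Let faction $i$, with the floor at $q$, split off $t_i(q)w^i$. This part will be approved. The remainder has a zero coordinate and will never be approved. So the floor in the hands of $i$ is worth $t_i(q)u_j(w^i)$ to each faction $j$.

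Determine objections by backward induction using these values, with indifferent factions not objecting. The project is then approved exactly on $S'=\mathcal C$. Any study gives $i$ a payoff $u_i(y)$ for some $y\in\mathcal C$ with $y\le q$. By (7), no study is better than the prescribed one. This is a stationary equilibrium.

*Step 4: the limit.* Let $\delta\to1$. Since $\alpha_i\le v_{ii}$, we can pass to a subsequence along which $\alpha\to\alpha^\circ$ and each $w^i/|w^i|$ converges. The limits are strictly positive, and by (8) they solve $Uq=\operatorname{diag}(\alpha^\circ)q$.

Any two strictly positive solutions $q,q'$ are proportional. To see this, subtract from $q$ the largest multiple of $q'$ that leaves it non-negative. The difference $d$ has a zero coordinate $j$, so $u_j(d)=0$, which forces $d=0$. Hence all the limits equal one probability vector $q^\circ$, with $\alpha_i^\circ=u_i(q^\circ)/q^\circ_i$.

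Take any $q$ with all $u_i(q)>0$, and any $\eta\in(0,1)$. Put $\xi_i=\log(\eta u_i(q)/q_i)$. Then $GDq=\eta q$, so $\Lambda(\xi)$ is finite. The minimising property in Step 2, together with $\Lambda\ge0$, gives
$$\sum_i\log(\delta\alpha_i)\ge\sum_i\xi_i-r\Lambda(\xi).$$
Letting $r\to0$ and then $\eta\to1$ shows that $q^\circ$ maximises $\prod_iu_i(q)/q_i$.

This maximiser is unique. In terms of $u=Uq$, the negative logarithm of the product is $\sum_i\log(Gu)_i-\sum_i\log u_i$. Since $G$ is strictly positive, this is convex in $\log u$, and strictly so except along common rescalings of $u$. Thus $q^\circ=p^*$, and $S=\mathcal C$ shrinks to $p^*$.

Suppose $i$ has the floor first. Let $y$ be the vector of probabilities that the project has each type and is approved, computed with or without discounting. In both cases $y\in\mathcal C$, $y\le p$ and $u_i(y)\ge\Phi_i(p)$. By (7), $y=t_i(p)w^i$, which converges to $\tau p^*$. This gives the limits of the approval probability and of the payoffs.

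Finally, suppose a rule approves masses $y\le p$, with $Uy\ge\tau'Up^*$. Multiplying by $G$ gives $y\ge\tau'p^*$, so $\tau'\le\tau$. ∎
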